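# Safe Model Averaging: The Price of Collaboration without Normality

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who knows the bias and variance of every model can always reduce its error by averaging with its peers. Stein's paradox suggests that three or more agents can secure a gain in total error without this knowledge. We show that they cannot, once the variances are unknown and the data may deviate from normality by an arbitrarily small amount. Local training is then admissible for every number of agents, every dimension and all sample sizes. We also determine what a gain costs. For $M$ agents with scalar data and at least two samples each, the least worst-case harm compatible with a small gain $\gamma$ is $\gamma^{2^M+o(1)}$. This holds for every class of distributions between a small neighborhood of the normal family and the class of all laws with finite variance. Finally, we give explicit data-driven weights that recover almost all of the gain of the best common weight, at a harm that is doubly exponentially small in $M$. This order is optimal.

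## 1. Introduction

In collaborative learning, each agent holds a small data set from its own distribution. Using the data of others lowers the variance of its model but adds a bias of unknown size. A federation would like to promise its members that collaboration will not leave them worse off than training alone.

**Model Averaging.** Grimberg et al. (2021) study the weighted average of a local mean and a helper model, assuming only finite variances. They show that the optimal weight $\alpha^\star$ is positive and removes a fraction $\alpha^\star$ of the local error. This weight depends on the unknown bias and variances. They ask how much of the improvement can be obtained from data alone, and what happens with more agents and more dimensions.

**Stein's Paradox.** For one agent's own error, no data-driven improvement can be guaranteed, because a normal sample mean is admissible (Blyth, 1951). For the total error of $M\ge3$ normal agents, an improvement can be guaranteed (Stein, 1956). Grimberg et al. observe that this guarantee relies on distributional assumptions which their oracle does not need.

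**The Question.** *Without such assumptions, can collaboration sometimes help and never hurt? If not, how much harm must be tolerated to obtain a given gain, or the gain of the oracle?*

**Contributions.** We answer both questions.

1. We prove that a worst-case harm $H$ buys a gain of at most $H^{2^{-M}}$, up to logarithms, even for nearly normal data (Theorem 1). In particular, Stein's paradox disappears in every dimension (Corollary 1.1).
2. We attain the gain $H^{2^{-M}}$, up to a constant, assuming only finite variances (Theorem 2). Thus each additional agent squares the price of a small gain, and no number of agents makes it zero.
3. We construct averaging weights that nearly match the best common weight (Theorem 3). The least harm needed for any fixed fraction of this oracle's gain is $\exp(-e^{\Theta(M)})$ (Corollary 3.1).

Section 3 sets up the model, Section 4 proves the results, and Section 5 interprets them.

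## 2. Related Work

**Extensions of Stein's Paradox.** The paradox survives the removal of either normality or known variances. James and Stein (1961), Brown (1966) and Shinozaki (1984) establish it for non-normal location problems. Berger and Bock (1976) establish it for normal samples with unknown, unrelated variances. We show that the latter conclusion fails on arbitrarily small neighborhoods of the normal family.

**Problems without a Stein Effect.** The closest earlier results concern finite sample spaces (Gutmann, 1982), finite populations (Joshi, 1979), and nonparametric classes containing the finitely supported laws (Meeden et al., 1985). Their arguments rest on discrete distributions. To our knowledge, neither admissibility in all dimensions near the normal family nor the exponent $2^M$ was known.

**Trading Gain against Harm.** Optimizing an average risk under a bound on the worst-case risk goes back to Hodges and Lehmann (1952). See also Efron and Morris (1971), who limit the size of the correction, and Bickel (1983). Oberst et al. (2022) and Armstrong et al. (2025) study such trade-offs when an unbiased estimator is combined with a possibly biased one.

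**Data-Driven Weights.** Xie et al. (2016) choose shrinkage weights for non-normal families by unbiased risk estimation, an idea we also use. Blanchard et al. (2024) give oracle bounds for averaging many high-dimensional means, and Fermanian et al. (2026) bring this approach to federated learning. Chakraborty and Maity (2026) study the risk ratio between adaptive and oracle estimators with several sources.

Our lower bound builds on the method of Blyth (1951), and on integration by parts along an exponential family as in Karlin (1958). The new ingredients are the prior of Lemma 3 and a recursion over subsets of agents.

## 3. Model and Assumptions

### 3.1 Setup

Agent $i\in[M]=\{1,\dots,M\}$ draws $n_i\ge1$ independent samples $x_{i1},\dots,x_{in_i}$ from a law $P_i$ with mean $\mu_i$ and finite variance. Different agents are independent. We call $P=(P_1,\dots,P_M)$ a *configuration* and write $\bar X_i$ for the local empirical mean. Data are scalar unless stated otherwise.

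**Definition 1 (Rule and error).** A *rule* $\hat\mu=(\hat\mu_1,\dots,\hat\mu_M)$ is any measurable function of all the data. Its total expected squared error, that of *local training* $\bar X$, and their difference are
$$e(\hat\mu)=\sum_i\mathbb E|\hat\mu_i-\mu_i|^2,\qquad e_0=e(\bar X),\qquad \Delta(P)=e(\hat\mu)-e_0 .$$
Local training is *admissible* on a class of configurations if no rule has $\Delta\le0$ throughout the class and $\Delta<0$ somewhere in it.

By Jensen's inequality, nothing is gained by randomizing.

**The Oracle.** For $M\ge 2$, let $\bar Y_i$ be the average of the other agents' local means. Let $e_\alpha$ be the error of the rule $(1-\alpha)\bar X_i+\alpha\bar Y_i$. Summing the formula of Grimberg et al. over agents gives, for $e_0>0$,
$$e_\alpha=(1-\alpha)^2e_0+\alpha^2e_1,\qquad \alpha^\star=\frac{e_0}{e_0+e_1},\qquad e_0-e_{\alpha^\star}=\alpha^\star e_0 .$$

### 3.2 Problem Definition

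We measure the harm of a rule in the worst case, and its gain on a benchmark of similar agents.

**Definition 2 (Harm and gain).** The *harm* of a rule on a class $\mathcal P$ of laws is $\sup_{P\in\mathcal P^M}\Delta(P)$. Let $\lambda$ be the prior that selects the law $N(m,1)$ with $m$ uniform on $[-1,1]$. The *gain* of a rule is
$$\gamma=-\int\Delta\,d\lambda^{\otimes M}.$$
We write $G_{\mathcal P}(H)$ for the supremum of the gains of rules with harm at most $H$.

### 3.3 Assumptions on the Distributions

Our guarantees on harm hold on the class $\mathcal P_2$ of all laws with finite variance. Our impossibility results need only the following small class.

**Definition 3 (Nearly normal laws).** For $0<\varepsilon\le\frac12$, let $\mathcal N_\varepsilon$ consist of the densities
$$p(x)\propto\exp\big(-z^2/2-h(z)\big),\qquad z=(x-m)/\sigma,$$
where $m\in\mathbb R$, $\sigma>0$, and $h$ is smooth and compactly supported with $|h|,|h'|,|h''|\le\varepsilon$.

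These densities are strongly log-concave, and they lie within a factor $e^{\pm2\varepsilon}$ of a normal density at every point. Below, $C$ denotes an absolute constant and $C_\varepsilon$ a constant depending only on $\varepsilon$. Their values may change between occurrences.

## 4. Theoretical Results

### 4.1 Prelude: Three Lemmas

The lemmas are proved in the appendix. The first holds for data in any separable Hilbert space. Fix a closed convex set $\mathcal C$ of diameter at most $1$, with projection $\Pi$. For $n_i\ge2$, put
$$t_i=\frac1{n_i}\sum_j\Pi x_{ij},\qquad b_i=\frac1{n_i(n_i-1)}\sum_j|\Pi x_{ij}-t_i|^2 .$$
If the data lie in $\mathcal C$, these are the local mean and the usual estimate of its variance.

**Lemma 1.** *We have $0\le b_i\le\frac14$. Let $\alpha_i\ge0$ and $y_i$ be bounded functions of the data of the agents other than $i$. At every configuration, the rule*
$$\hat\mu_i=\bar X_i+\alpha_i(y_i-t_i)\tag{1}$$
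*satisfies*
$$\Delta\le\mathbb E\sum_i\big(\alpha_i^2|t_i-y_i|^2-2\alpha_ib_i\big).$$

The other two lemmas concern one agent with $n\ge1$ scalar samples. For a finite measure $\nu$ on laws $Q$ and a function $f$ of the sample, write
$$\|f\|_\nu^2=\int\mathbb E_Qf^2\,d\nu(Q),\qquad c_\nu(f)=\int\mathbb E_Q\big[(\bar X-\mu_Q)f\big]\,d\nu(Q).$$
For $\ell\ge1$, let $\rho$ be the prior that selects $N(m,1)$ with $m\sim N(0,\ell^2)$.

**Lemma 2.** *If $\|f\|_\rho<\infty$, then $|c_\rho(f)|\le\|f\|_\rho/\ell$.*

**Lemma 3.** *For every $\ell\ge1$, there is a measure $\pi$ on $\mathcal N_\varepsilon$ of mass at most $1$ such that:*

1. $\lambda\le C_\varepsilon\log^2(2\ell)\,\pi$;
2. $\int\operatorname{Var}(Q)\,d\pi(Q)\le\ell$;
3. *whenever $\|f\|_\pi$ and $\|f\|_\rho$ are finite,*
$$|c_\pi(f)|\le\frac{\|f\|_\pi}{\ell}+\frac{\|f\|_\rho}{12}.$$

The prior $\rho$ gives the benchmark a mass of order only $1/\ell$. The measure $\pi$ gives it a mass of order at least $1/\log^2(2\ell)$, at the cost of one extra term that is controlled by $\rho$.

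### 4.2 Every Gain Has a Price

The hypothesis of the next theorem covers both additive and relative bounds on the harm.

**Theorem 1.** *Let $M\ge1$ and $0<H\le1$, and let the sample sizes be arbitrary. If a rule satisfies $\Delta\le H(1+e_0)$ on $\mathcal N_\varepsilon^M$, then*
$$\gamma+\frac12\int\mathbb E|\hat\mu-\bar X|^2\,d\lambda^{\otimes M}\le\Big(C_\varepsilon\log\frac2H\Big)^{2M}H^{2^{-M}}.$$

*Proof.* Write $g=\hat\mu-\bar X$ and $s=H(1+e_0)-\Delta\ge0$. Expanding the square gives
$$s+\mathbb E|g|^2=H(1+e_0)-2\sum_i\mathbb E\big[(\bar X_i-\mu_i)g_i\big].\tag{2}$$

Take $\ell=H^{-1/2}$ in Lemmas 2 and 3. For $S\subseteq[M]$, let $\nu_S$ be the product measure that uses $\rho$ for the agents in $S$ and $\pi$ for the others. Its mass is at most $1$. Define
$$\|g_i\|_S^2=\int\mathbb Eg_i^2\,d\nu_S,\qquad a_S=\int s\,d\nu_S+\frac12\sum_i\|g_i\|_S^2 .$$
By Lemma 3(2),
$$\int(1+e_0)\,d\nu_S\le\begin{cases}2M,&S=[M],\\2M\ell,&\text{otherwise.}\end{cases}\tag{3}$$
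Since $\mathbb E|g|^2\le2e(\hat\mu)+2e_0\le6(1+e_0)$, every term of (2) is $\nu_S$-integrable.

Fix the data of all agents except $i$. Apply Lemma 2 to $g_i$ if $i\in S$, and Lemma 3(3) if $i\notin S$. Integrating over the fixed data and using Cauchy–Schwarz, we obtain
$$\left|\int\mathbb E\big[(\bar X_i-\mu_i)g_i\big]d\nu_S\right|\le\sqrt H\,\|g_i\|_S+\frac{\mathbf 1\{i\notin S\}}{12}\,\|g_i\|_{S\cup\{i\}} .$$
We now integrate (2), using
$$2\sqrt H\|g_i\|_S\le2H+\tfrac12\|g_i\|_S^2,\qquad \|g_i\|_{S\cup\{i\}}\le\sqrt{2a_{S\cup\{i\}}}.$$
Together with (3), this yields $a_{[M]}\le4MH$ and
$$a_S\le4M\sqrt H+\frac14\sum_{i\notin S}\sqrt{a_{S\cup\{i\}}}\qquad(S\ne[M]).\tag{4}$$

We claim that $a_S\le5M^2H^{2^{-k}}$ when $|S|=M-k$. This holds for $k=0$. For $k\ge1$, the induction hypothesis and (4) give
$$a_S\le\Big(4M+\frac{\sqrt5}4M^2\Big)H^{2^{-k}}\le5M^2H^{2^{-k}}.$$
In particular, $a_\varnothing\le5M^2H^{2^{-M}}$.

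Finally, $s\ge-\Delta$ and $s\ge0$. By Lemma 3(1), the left side of the theorem is therefore at most
$$\int\Big(s+\frac12\mathbb E|g|^2\Big)d\lambda^{\otimes M}\le\big(C_\varepsilon\log^2(2/H)\big)^Ma_\varnothing .$$
Enlarging $C_\varepsilon$ absorbs the factor $5M^2$. ∎

**Corollary 1.1 (No Stein paradox).** *Let any number of agents hold any number of samples in $\mathbb R^D$. Let $\mathcal P$ be a class of absolutely continuous laws with finite variance that contains, for some $\varepsilon$, all products of $D$ laws from $\mathcal N_\varepsilon$. Then every rule with $\Delta\le0$ on $\mathcal P^M$ equals $\bar X$ almost everywhere, so local training is admissible.*

*In particular, the sample mean is admissible over the log-concave densities on $\mathbb R^D$, for every $D$.*

*Proof.* Under product laws, the coordinates form $MD$ independent scalar agents. Theorem 1 applies for every $H\in(0,1]$, and $\gamma\ge0$. Letting $H\to0$ shows that $\hat\mu=\bar X$ almost surely under the benchmark, hence Lebesgue almost everywhere. By absolute continuity, $\Delta=0$ on $\mathcal P^M$. For the last claim, take $M=1$ and note that products of log-concave densities are log-concave. ∎

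### 4.3 Each Agent Squares the Price

We now attain the exponent of Theorem 1. Each agent makes a small correction, and the next agent's gain pays for the quadratic cost of that correction.

**Theorem 2.** *Let all $n_i\ge2$, let $0<H\le1$, and fix $y\in\mathcal C$. In rule (1), take*
$$y_i=y,\qquad\alpha_i=H^{2^{i-1-M}}\prod_{j>i}b_j .$$
*For all laws with finite variance on a separable Hilbert space,*
$$\Delta\le H-H^{2^{-M}}\prod_{j=1}^M\mathbb Eb_j .$$

*Proof.* Put $w_i=H^{2^{i-1-M}}$ and $\beta_i=\prod_{j\ge i}\mathbb Eb_j$, with $\beta_{M+1}=1$. Then $w_i^2=w_{i+1}$ and $w_{M+1}=H$. We have $|t_i-y|\le1$ and $b_j^2\le b_j$. Hence Lemma 1 and independence give
$$\Delta\le\sum_{i=1}^M(w_{i+1}\beta_{i+1}-2w_i\beta_i)\le\sum_{i=1}^M(w_{i+1}\beta_{i+1}-w_i\beta_i)=H-w_1\beta_1.\qquad∎$$

**Corollary 2.1 (Exact exponent).** *Fix $M$ and sample sizes $n_i\ge2$. For every class with $\mathcal N_\varepsilon\subseteq\mathcal P\subseteq\mathcal P_2$, there is a $c>0$ such that, for all sufficiently small $H>0$,*
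$$c\,H^{2^{-M}}\le G_{\mathcal P}(H)\le\Big(C_\varepsilon\log\frac2H\Big)^{2M}H^{2^{-M}}.$$
*Consequently, the least harm needed for a gain $\gamma$ is $\gamma^{2^M+o(1)}$ as $\gamma\to0$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, apply Theorem 2 with $\mathcal C=[0,1]$. Each $\mathbb Eb_j$ is positive at every normal law, and $H=o(H^{2^{-M}})$. ∎

### 4.4 Approaching the Oracle

The gain in Theorem 2 is small. To approach the oracle, we estimate $\alpha^\star$ from the other agents, and switch this estimate off by repeated squaring when the estimated variances are small.

Let $M\ge2$, let all $n_i\ge2$, and choose a real number $k\ge0$. Put
$$y_i=\frac1{M-1}\sum_{j\ne i}t_j,\qquad B_i=\sum_{j\ne i}b_j,\qquad U_i=\Big(\frac M{M-1}\Big)^2\sum_{j\ne i}|t_j-y_i|^2 .$$
Our weights are
$$\alpha_i=\frac{B_i\,\omega(B_i)}{U_i+14},\qquad\omega(x)=\min\Big\{1,\ \tfrac32\big(\tfrac23\big)^{16^{\,k+2-x}}\Big\}.\tag{5}$$
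We also write $B=\sum_ib_i$ and $U=\sum_i|t_i-y_i|^2$.

**Theorem 3.** *For all laws with finite variance on a separable Hilbert space and all $\alpha\in[0,1]$, rule (1) with weights (5) satisfies*
$$\Delta\le2^{-16^k}+\alpha^2\,\mathbb EU-2\alpha\,\mathbb EB+(2k+23)\alpha.\tag{6}$$
*In particular, its harm is at most $2^{-16^k}$. If all laws are supported in $\mathcal C$ and $e_0>0$, then*
$$e(\hat\mu)\le e_{\alpha^\star}+(2k+23)\,\alpha^\star+2^{-16^k}.$$

*Proof.* Let $\kappa=M/(M-1)\le2$, and let $\bar t$ be the average of all $t_j$. Since $t_j-y_j=\kappa(t_j-\bar t)$, the decomposition of a sum of squares gives
$$U=\kappa^2\sum_j|t_j-\bar t|^2=U_i+\kappa|t_i-y_i|^2 .$$
Thus $U+12\le U_i+14\le U+14$. Also $B-\frac14\le B_i\le B$. The function $\omega$ is nondecreasing, equals $1$ on $[k+2,\infty)$, and satisfies
$$\omega(x)^2\le\tfrac32\,\omega\big(x-\tfrac14\big).\tag{7}$$
We bound $\Sigma=\sum_i(\alpha_i^2|t_i-y_i|^2-2\alpha_ib_i)$ for every data set.

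**If $B\le2$,** we drop the negative terms and obtain
$$\Sigma\le\frac{4\,\omega(2)^2}{12}\le\frac34\Big(\frac49\Big)^{16^k}\le2^{-16^k}.$$

**If $B\ge2$,** we have
$$\Sigma\le\frac{B^2\omega(B)^2}{U+12}-\frac{2B(B-\frac14)\,\omega(B-\frac14)}{U+14}.\tag{8}$$
Here $B-\frac14\ge\frac78B$ and $(U+12)/(U+14)\ge\frac67$. Since $2\cdot\frac78\cdot\frac67=\frac32$, inequality (7) gives $\Sigma\le0$.

**If $B\ge k+3$,** both values of $\omega$ in (8) equal $1$, so
$$\begin{aligned}
\Sigma&\le-\frac{B^2}{U+14}\Big(1-\frac1{2B}-\frac2{U+12}\Big)\\
&\le-\frac{B^2}{U+14}\Big(1-\frac1B\Big)\frac{U+10}{U+12}\le-\frac{B(B-1)}{U+17}.
\end{aligned}$$

In all cases, therefore, and for every $\alpha\ge0$,
$$\Sigma\le2^{-16^k}-\frac{(B-k-3)_+^2}{U+17}\le2^{-16^k}+\alpha^2(U+17)-2\alpha(B-k-3).$$
Taking expectations and applying Lemma 1 proves (6). The choice $\alpha=0$ bounds the harm.

If the data lie in $\mathcal C$, then $t_i=\bar X_i$ and $y_i=\bar Y_i$. Hence $\mathbb EB=e_0$ and $\mathbb EU=e_0+e_1$, so that $\alpha^2\mathbb EU-2\alpha\mathbb EB=e_\alpha-e_0$. Take $\alpha=\alpha^\star$. ∎

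**Corollary 3.1 (Price of the oracle's gain).** *Fix a common sample size $n\ge2$, a fraction $q\in(0,1)$, and a class with $\mathcal N_\varepsilon\subseteq\mathcal P\subseteq\mathcal P_2$. Let $H_M$ be the infimum of the harms of rules whose gain is at least $q\int\alpha^\star e_0\,d\lambda^{\otimes M}$. There is a $c=c(n,q)>0$ such that, for all large $M$,*
$$\exp\big(-C_\varepsilon M^22^M\big)\le H_M\le\exp\big(-e^{cM}\big).$$

*Proof.* On the benchmark, $e_0=M/n$ and $e_1\le5M$, so $\alpha^\star e_0\ge M/(6n^2)$.

For large $M$, the required gain exceeds $1$. Suppose a rule attains it with harm at most $H\in(0,1]$, and put $u=\log(2/H)$. Theorem 1 gives
$$u\le\log2+M2^{M+1}\log(C_\varepsilon u).$$
Hence $u\le C_\varepsilon M^22^M$, which proves the lower bound.

For the upper bound, fix $\xi>0$ and let $\mathcal C=[-L/2,L/2]$. As $L\to\infty$, we have $\mathbb E(t_i-\bar X_i)^2\to0$ uniformly on the benchmark. So there is an $L$, independent of $M$, for which
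$$|\mathbb EB-e_0|+|\mathbb EU-e_0-e_1|\le\xi M .$$
Apply Theorem 3 to the data divided by $L$, with $k=\xi M/L^2$, and scale back. The harm is at most $L^22^{-16^k}$. On the benchmark, (6) with $\alpha=\alpha^\star$ gives
$$-\Delta\ge\alpha^\star e_0-4\xi M-24L^2 .$$
For $\xi=(1-q)/(48n^2)$ and large $M$, this is at least $q\alpha^\star e_0$. ∎

## 5. Implications of the Findings

### 5.1 Quality of the Data-Driven Average

For data in $\mathcal C$, the rule of Theorem 3 is the model average $(1-\alpha_i)\bar X_i+\alpha_i\bar Y_i$, with weights that are not capped at $1$. Up to the term $2^{-16^k}$, it obtains at least a fraction $1-(2k+23)/e_0$ of the oracle's gain. Each agent communicates only $t_i$ and $b_i$, once. A poor choice of $\mathcal C$ can reduce the gain, but the bound on the harm remains valid.

Our oracle uses one weight for the whole federation. An oracle with a separate weight for each agent cannot be matched. To see this, draw $\mu_i\sim N(0,1)$ and give each agent normal data with $\operatorname{Var}[\bar X_i]=v$. Every rule then has average error at least $v/(1+v)$ per agent. As $M\to\infty$, the error of individually optimal weights tends to $\mathbb E[v\mu_i^2/(v+\mu_i^2)]$, which is strictly smaller by Jensen's inequality.

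### 5.2 Numerical Example

Suppose that $10^5$ devices each estimate a click rate from $10$ observations, and take $\mathcal C=[0,1]$ and $k=2$. If the rates lie between $0.3$ and $0.7$, then $e_0\ge2100$, and the rule obtains more than $98\%$ of the oracle's gain. For any other distributions with finite variance, its total error exceeds that of local training by at most $2^{-256}<10^{-77}$. By Corollary 1.1, no rule that gains on the benchmark can replace this number by zero.

### 5.3 Relation to the James–Stein Estimator

For exactly normal data and $M\ge3$, a positive gain is available at zero harm. Brown (1971) traced this threshold to the transience of Brownian motion in three dimensions. Informally, the cost of a correction can be pushed off to infinity, where there is room to dilute it.

Lemma 3 shows why this stops working near the normal family. Under exponential tilting, the mean moves at a speed equal to the variance, and the variance changes at a speed equal to the third central moment. A very small skewness therefore lets the variance grow, carry the mean a great distance, and shrink again, all within a short range of tilts. Distant means become close in the natural parameter. Only the cancellation used in Theorem 2 remains, and it gives one squaring per agent.

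## 6. Conclusion

We have determined the price of data-driven collaboration in mean estimation. With unknown variances and any allowance for non-normality of the form $\mathcal N_\varepsilon$, no rule dominates local training. The price of a small gain has exponent $2^M$, whether the data are nearly normal or merely have finite variance. In a large federation, nearly all the gain of the best common weight is available at a doubly exponentially small price.

**Outlook.** A polylogarithmic gap remains in Corollary 2.1. For $D$-dimensional data with dependent coordinates, our bounds place the exponent between $2^M$ and $2^{MD}$. Our positive results control the total error additively, in units set by $\mathcal C$. It would be useful to combine them with scale-free guarantees, and with limits on the harm to each individual agent.

## Appendix: Lemma Proofs

**Proof of Lemma 1.** The quantity $n_ib_i$ is the average of $\frac12|\Pi x_{ij}-\Pi x_{ij'}|^2$ over pairs $j\ne j'$. Hence $0\le b_i\le1/(2n_i)\le\frac14$.

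Projection onto a closed convex set satisfies $\langle x-x',\Pi x-\Pi x'\rangle\ge|\Pi x-\Pi x'|^2$. For independent $x,x'\sim P_i$, this gives
$$\mathbb E\langle\bar X_i-\mu_i,t_i\rangle=\frac1{2n_i}\mathbb E\langle x-x',\Pi x-\Pi x'\rangle\ge\mathbb Eb_i .$$
Since $(\alpha_i,y_i)$ is independent of agent $i$'s data,
$$\mathbb E\big\langle\bar X_i-\mu_i,\alpha_i(y_i-t_i)\big\rangle\le-\mathbb E\alpha_i\,\mathbb Eb_i=-\mathbb E[\alpha_ib_i].$$
Expand the squared error and sum over $i$. ∎

**Proof of Lemma 2.** Put $v=1/n$. Under $\rho$, the conditional expectation of $\bar X-m$ given the sample is $v\bar X/(v+\ell^2)$. Its second moment is $v^2/(v+\ell^2)\le\ell^{-2}$. Apply Cauchy–Schwarz. ∎

**Proof of Lemma 3.** Let $A=A_\varepsilon\log^2(2\ell)\ge3$, where $A_\varepsilon$ is a sufficiently large constant. For each $T>0$, we construct a path in $\mathcal N_\varepsilon$ from $N(-T,1)$ to $N(T,1)$ that almost follows exponential tilting.

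*Step 1: A slowly varying scale.* Let $d(x)$ be the distance from $x$ to $T\mathbb Z$. Let $\psi$ be the convolution of $(d/A-2)_+$ with a fixed smooth probability density supported in $[-A,A]$. Then $\psi$ is smooth and $(1/A)$-Lipschitz. It vanishes where $d\le A$, and $\psi\ge(d/A-3)_+$. Define
$$\sigma=(1+\psi)^{2/3},\qquad\delta=\frac1{A\sqrt\sigma}.$$
We have $|\sigma'|\le\delta\le1/A$. Moreover, for every $T$,
$$\int_{-T}^T\frac{dm}{\sigma(m)^2}\le4\int_0^\infty\big(1+(u/A-3)_+\big)^{-4/3}du=24A.\tag{9}$$

*Step 2: The path.* Choose $V$ with $V''=\sigma^{-2}$. For a given $m$, abbreviate $\sigma=\sigma(m)$, $\delta=\delta(m)$ and $z=(x-m)/\sigma$. Put
$$\Psi(m,x)=V(x)-V(m)-V'(m)(x-m),\qquad W_m(z)=\Psi(m,x)-z^2/2 .$$
Then $W_m(0)=W_m'(0)=0$ and $W_m''(z)=\sigma^2/\sigma(m+\sigma z)^2-1$. The Lipschitz bound on $\psi$ gives
$$\big|\sigma(m+\sigma z)^{3/2}/\sigma^{3/2}-1\big|\le\delta|z| .$$
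On $|z|\le\delta^{-1/4}$ we have $\delta|z|\le\frac12$, and therefore
$$|W_m^{(j)}(z)|\le C\delta|z|^{3-j},\qquad j=0,1,2.\tag{10}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. Define
$$h_m(z)=\chi(\delta z^4)W_m(z),\qquad\Phi(m,x)=z^2/2+h_m(z),\qquad p_m(x)\propto e^{-\Phi(m,x)} .$$
The $j$-th derivative of $\chi(\delta z^4)$ in $z$ is $O(\delta^{j/4})$. By (10), $|h_m^{(j)}|\le CA^{-1/4}$ for $j\le2$. Hence $p_m\in\mathcal N_\varepsilon$ if $A_\varepsilon$ is large enough.

If $d(m)\le1$, then $\sigma(\cdot)=1$ on $[m-A^{1/4},m+A^{1/4}]$, so $h_m=0$. In particular,
$$p_m=N(m,1)\quad\text{for }|m|\le1\text{ and for }m=\pm T.\tag{11}$$

*Step 3: The score.* At fixed $x$, we have $\partial_m\Psi=-z/\sigma$ and $\partial_mz=-(1+\sigma'z)/\sigma$. Write $\chi$ for $\chi(\delta z^4)$. Differentiating $\Phi=(1-\chi)z^2/2+\chi\Psi$ gives
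$$-\sigma^2\partial_m\Phi=x-m+r_m(x),\qquad r_m=(1-\chi)\sigma\sigma'z^2-\sigma^2W_m\,\partial_m\chi .$$
The remainder $r_m$ vanishes where $\delta z^4<\frac12$. Where $\frac12\le\delta z^4\le1$, we have $|z|\ge1$, $|W_m|\le C$, and
$$|\partial_m(\delta z^4)|=\delta z^4\left|\frac{\sigma'}{2\sigma}+\frac{4(1+\sigma'z)}{\sigma z}\right|\le\frac C\sigma .$$
Thus $|r_m|\le C\sigma z^2\,\mathbf 1\{z^2\ge(2\delta)^{-1/2}\}$.

The density $p_m$ is at most $e^{2\varepsilon}\le3$ times that of $N(m,\sigma^2)$, and $\sigma^2\le\delta^{-4}$. A Gaussian tail bound now yields
$$\mathbb E_{p_m}r_m^2\le C\delta^{-4}\exp\Big(-\frac1{4\sqrt{2\delta}}\Big)\le Ce^{-\sqrt A/6}\le\ell^{-2},$$
provided that $A_\varepsilon$ is large enough.

Let $\mu_m$ be the mean of $p_m$. Let $\bar r_m$ be the average of $r_m-\mathbb E_{p_m}r_m$ over the $n$ samples. Gaussian domination allows us to differentiate the normalizing constant under the integral, which centers the score. Hence
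$$\partial_mp_m^{\otimes n}=\frac n{\sigma^2}\big(\bar X-\mu_m+\bar r_m\big)\,p_m^{\otimes n},\qquad\mathbb E_{p_m}\bar r_m^2\le\ell^{-2}.\tag{12}$$

*Step 4: The measure.* Let $T$ be the absolute value of an $N(0,\ell^2)$ variable. Recalling that $p_m$ and $\sigma$ depend on $T$, define $\pi$ by
$$\int F\,d\pi=\frac1{24A}\,\mathbb E_T\int_{-T}^TF(p_m)\,\frac{dm}{\sigma(m)^2}.$$
Its mass is at most $1$ by (9). Since $\Pr(T\ge1)\ge0.3$, equation (11) gives $\pi\ge\lambda/(40A)$. This proves part (1).

Since $\operatorname{Var}(p_m)\le3\sigma(m)^2$, we have $\int\operatorname{Var}\,d\pi\le6\,\mathbb ET/(24A)\le\ell$. This proves part (2).

For part (3), integrate (12) over $m\in[-T,T]$ at a fixed sample. Then multiply by $f$ and integrate over the sample and over $T$. All integrals converge absolutely, by Cauchy–Schwarz and part (2). Using (11), we obtain
$$c_\pi(f)=\frac{\mathbb E_T\big[\mathbb E_{N(T,1)}f-\mathbb E_{N(-T,1)}f\big]}{24An}-\frac1{24A}\,\mathbb E_T\int_{-T}^T\mathbb E_{p_m}[\bar r_mf]\,\frac{dm}{\sigma(m)^2}.$$
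With a uniformly random sign, $\pm T$ has law $N(0,\ell^2)$. The first term is therefore at most $2\|f\|_\rho/(24An)\le\|f\|_\rho/12$ in absolute value. By (12) and Cauchy–Schwarz, the second is at most $\|f\|_\pi/\ell$ in absolute value. ∎
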